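# Necessary and sufficient conditions on electricity prices for convergence of round-robin coordination of flexible loads with private preferences

Claude

*Autonomous unpublished manuscript*

***Abstract*— Flexible loads can be coordinated by polling them in a fixed cyclic order and letting each one move power to a cheaper time. If all devices pay the same increasing function of current demand, this scheme is known to converge at every penetration level. This paper determines which other markets share that property. We consider at least three time slots, any family of continuously differentiable tariffs with positive definite Jacobians, and devices with arbitrary additive time preferences. The scheme is shown to converge for every population and polling order if and only if the tariffs are, up to weights and offsets, the marginal costs of one common potential. Convergence for all populations therefore implies optimality of the equilibria. If the condition fails at a single demand profile, however slightly, then for any fixed damping some population has an attracting periodic solution. Its amplitude is unchanged when the devices are split into arbitrarily small ones. For tariffs that depend on current demand only, polling best-responding devices independently at random is shown to remove such oscillations in the limit of small devices.**

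## I. Introduction

Electric vehicles and other deferrable appliances are making a growing share of electricity demand sensitive to prices. If they all react to one signal at once, they create new peaks where prices were lowest. Distributed schemes avoid this through repeated exchanges of prices and schedules [1]–[5]. The operator controls neither the number of devices nor the habits of their owners, so the most valuable guarantees are those that hold for every population.

De Paola, Angeli and Strbac [1], [2] obtained a guarantee of this kind. In their scheme the devices are polled in turn, and each swaps power between two time slots. Convergence to a Wardrop equilibrium holds at all penetration levels, without tuning, and the equilibrium minimizes generation costs. The approach was later extended to locational marginal prices [3]. In these works prices are marginal costs of a common function, which serves as a Lyapunov function. Actual signals need not have this form: they may include ramping charges, or differ among customers through loss factors and retail contracts. This raises the question of how far the guarantee extends.

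The literature suggests that it could extend well beyond marginal-cost prices. Monotonicity of prices is a standard sufficient condition for projection algorithms [6] and for continuous-time best responses of negligible agents [7] (see [8] for agents with market power). Relaxation methods tolerate mild asymmetry [9], and improvement dynamics in near-potential games end close to equilibrium [10]. In the other direction, potentials are characterized by symmetry of cross-effects [11], and finite congestion games with player-specific costs can have improvement cycles [12], [13]. The closest results in spirit are those of [14], [15], which characterize the cost functions guaranteeing a potential or a pure equilibrium in all weighted congestion games. These negative results concern indivisible players, and the mover in an improvement cycle is chosen freely at each step. In the scheme of [1], instead, equilibria always exist and every device responds in every round.

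This paper gives an exact answer for smooth monotone tariffs, at least three slots and arbitrary additive preferences: the scheme converges for all populations if and only if the market admits a potential (Theorem 1). Sufficiency is a direct extension of [1]. The contribution is necessity, which to our knowledge is new. It shows that monotonicity is not enough, that no asymmetry is too small to matter, and that neither fixed damping nor negligible device size restores the guarantee (Theorem 2). It also shows that the optimality result of [1] is no coincidence, since any market with the convergence property has optimal equilibria.

The proof treats all the rounds of a periodic solution simultaneously. A suitably ordered block of devices acts on them exactly as a linear map. When the period is long, such blocks shift the phase of an oscillation with almost no loss. Three runs of blocks then turn any asymmetry of the prices into a gain that sustains the oscillation.

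Section II presents the model, and Section III defines equilibria and potentials. Section IV contains the main results and a remedy based on random polling. Section V gives examples. The longer proofs are in the appendices.

## II. Modelling of Flexible Demand and Tariffs

The devices $\mathscr N=\{1,\dots,N\}$ operate over the slots $\mathscr T=\{1,\dots,T\}$, of length $\Delta t$. As in [1], device $j$ has energy requirement $E_j$, rated power $P_j$ and availability set $\mathscr A_j\subseteq\mathscr T$. Its feasible schedules are

$$\mathscr U_j=\Big\{u_j\in\mathbb R^T:\ \sum_t u_{j,t}\Delta t=E_j,\ \ 0\le u_{j,t}\le P_j\mathbb 1_{\mathscr A_j}(t)\Big\}.\tag{1}$$

We write $\mathscr U=\prod_j\mathscr U_j$. Given the inflexible demand $d$, the total demand is $D(u)=d+\sum_ju_j$. Rescheduling changes $D$ by a vector of

$$H=\Big\{z\in\mathbb R^T:\ \sum_tz_t=0\Big\}.$$

The vectors $e_s-e_t$ with $s\ne t$, where $e_t$ is a coordinate vector, are called *edges*.

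A *market* is a family of tariffs $\Pi^c:\Omega\to\mathbb R^T$, $c\in\mathscr C$, defined on an open convex set $\Omega\subseteq\mathbb R^T$. The price in one slot may depend on the whole demand profile. The Jacobian of $\Pi^c$ is denoted by $J^c$. A tariff is *slot-wise* if $\Pi^c_t(D)=\pi^c_t(D_t)$ for all $t$.

*Assumption 1:* $T\ge3$, each tariff is continuously differentiable, and $z^\top J^c(D)z>0$ for all $c\in\mathscr C$, $D\in\Omega$ and $z\in H\setminus\{0\}$.

Device $j$ subscribes to a tariff $c_j$ and has a preference vector $r_j\in\mathbb R^T$, which represents inconvenience or fixed time-of-use charges. The prices it perceives are

$$p_j(u)=\Pi^{c_j}(D(u))+r_j.\tag{2}$$

A *population* consists of $d$ and an ordered list of devices $(E_j,P_j,\mathscr A_j,c_j,r_j)$ such that $\mathscr U\ne\varnothing$ and $D(\mathscr U)\subseteq\Omega$. The setting of [1] has $r_j=0$ and the single tariff $\Pi_t(D)=\pi(D_t)$.

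## III. Wardrop Equilibrium and Potential of a Market

*Definition 1:* A schedule $u^*\in\mathscr U$ is a Wardrop equilibrium if, for every $j$, the profile $u_j^*$ minimizes $p_j(u^*)^\top u_j$ over $\mathscr U_j$.

Equilibria solve a continuous variational inequality on a compact convex set, so they form a nonempty compact set [16]. Following [1], define

$$\gamma(u,j,t^+,t^-)=\big(p_{j,t^-}(u)-p_{j,t^+}(u)\big)\,(P_j-u_{j,t^+})\,u_{j,t^-}.\tag{3}$$

At fixed prices, a profile is optimal exactly when no swap between two slots improves it. Hence $u$ is an equilibrium if and only if $\gamma\le0$ for all $j$ and all $t^+,t^-\in\mathscr A_j$.

A *slice* is the intersection of $\Omega$ with a translate of $H$. All feasible demands of a population lie in one slice.

*Definition 2:* The market *admits a potential* if, on each slice, there are a twice continuously differentiable function $V$, weights $w_c>0$ and vectors $b_c$ such that

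$$z^\top\Pi^c(D)=w_c\,\partial_zV(D)+z^\top b_c\qquad\forall c\in\mathscr C,\ \forall z\in H.\tag{4}$$

This property can be checked pointwise. We call the market *reciprocal at* $D$ if the bilinear forms $(z,z')\mapsto z^\top J^c(D)z'$ on $H$ are all symmetric and are positive multiples of one another.

*Proposition 1:* Under Assumption 1, the market admits a potential if and only if it is reciprocal at every $D\in\Omega$.

*Proof:* See Appendix I. ■

## IV. Convergence of Distributed Coordination

### A. Round-Robin Power Updates

Fix a damping factor $\eta\in(0,1]$. In each *round* the devices are polled in the order $1,\dots,N$. A polled device with no positive value of $\gamma$ keeps its schedule. Otherwise it selects a pair $(t^+,t^-)\in\mathscr A_j\times\mathscr A_j$ maximizing $\gamma$. Let $g(x)$ be the price gap $p_{j,t^-}-p_{j,t^+}$ that results from moving an amount $x$ from $t^-$ to $t^+$. The device moves $\eta\Delta$, where

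$$\Delta=\max\big\{x\in[0,\min(P_j-u_{j,t^+},\,u_{j,t^-})]:\ g(x)\ge0\big\}.\tag{5}$$

In the setting of [1], with $\eta=1$, this is the amount swapped there. Pairs are ranked by price gaps, as in [1, Sec. IV-B].

*Definition 3:* The market is *universally stable* for $\eta$ if, for every population, every solution of the scheme converges to the set of Wardrop equilibria.

*Theorem 1:* Under Assumption 1, the following are equivalent:

1) The market is universally stable for some $\eta\in(0,1]$.
2) The market is universally stable for every $\eta\in(0,1]$.
3) The market admits a potential.

When they hold, each population has a unique equilibrium demand, and its equilibria are exactly the minimizers over $\mathscr U$ of the convex functional

$$W(u)=V(D(u))+\sum_j\frac{(r_j+b_{c_j})^\top u_j}{w_{c_j}}.\tag{6}$$

*Proof:* See Appendix II. ■

Necessity of the potential rests on the following construction.

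*Theorem 2:* Let Assumption 1 hold, let $\eta\in(0,1]$, and suppose that the market is not reciprocal at some $D^\circ\in\Omega$. For every sufficiently large $n$ there is a population with a solution that repeats every $n$ rounds and whose demand is not constant. The population uses three slots and at most two tariffs, and each device is available in two slots. Its feasible demands can be confined to any given neighbourhood of $D^\circ$. Moreover:

1) The solution attracts all sufficiently close initial schedules.
2) The same sequence of schedules remains a solution under sufficiently small changes of $d$, of the preferences and, in the uniform norm, of the tariffs.
3) For any $M\ge1$, each device can be replaced by $M$ consecutive devices with $1/M$ of its power and energy, without changing the demand at the end of each round.

*Proof:* See Appendix III. ■

For slot-wise tariffs the criterion becomes explicit.

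*Corollary 1:* Let $T\ge3$, let $\Omega$ be a product of open intervals, and let all tariffs be slot-wise with continuous positive derivatives. The market is universally stable if and only if

$$\pi^c_t=w_c\,\pi_t+b_{c,t}\qquad\forall c,\ \forall t\tag{7}$$

for some functions $\pi_t$ and constants $w_c>0$, $b_{c,t}$.

*Proof:* Under (7), a sum of primitives of the $\pi_t$ is a potential. Conversely, fix two tariffs $c,c_0$. Reciprocity at $D$, evaluated on the edges, gives a number $\omega>0$ with
$$(\pi^c_s)'+(\pi^c_t)'=\omega\big[(\pi_s^{c_0})'+(\pi_t^{c_0})'\big]\qquad\forall s\ne t.$$
Since $T\ge3$, all the ratios $(\pi^c_t)'(D_t)/(\pi^{c_0}_t)'(D_t)$ equal $\omega$. Each ratio depends on a different coordinate, so they are constant, and (7) follows. ■

*Remark 1:* In Theorem 2 a device never has more than one improving pair, so the selection rule is immaterial. The availability sets can also be made intervals: add the intermediate slots, with no initial load and with large entries of $r_j$. These slots are never used, so Theorem 1 also holds when only intervals are allowed.

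*Remark 2:* Preferences are essential to the converse. If all $r_j$ vanish, tariffs $\pi^c(D_t)$ with positive derivatives all rank the slots in the same way. The argument of Appendix II, applied to $\sum_tD_t^2$, then gives convergence even when (7) fails. Note also that the polling order is chosen together with the population. Theorem 2 gives no lower bound on the ratio between amplitude and total flexible power, and makes no claim about typical populations.

### B. Random Polling

Suppose now that a polled device jumps to a cheapest schedule at the current prices, with ties broken by a fixed rule. For $\eta=1$, the periodic solutions constructed in Appendix III are also solutions of this update under round-robin polling. For slot-wise tariffs, they can be removed by changing only the polling rule.

*Theorem 3:* Consider a population with $N\ge2$ and slot-wise tariffs whose slopes lie in $[\mu,L]$, $\mu>0$, over the feasible demands. At each step, let one device be drawn independently and uniformly, and let it jump to a cheapest schedule. Let $P=\max_jP_j$ and let $D^*$ be an equilibrium demand. The demand after $k$ steps satisfies

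$$\mathbb E\|D(k)-D^*\|_1\le e^{-k/N}\|D(0)-D^*\|_1+C\,P\sqrt{N\ln N},\tag{8}$$

where $C$ depends only on $T$ and $L/\mu$.

*Proof:* See Appendix IV. ■

No potential is required. If every device is split into $M$ parts, the last term of (8) is $O(\sqrt{\ln M/M})$, whereas the round-robin oscillation keeps its amplitude. Our constant $C$ can be exponential in $T$. The proof is a finite-population version of the monotonicity argument known for logit dynamics on parallel routes with heterogeneous users [17].

## V. Examples

*A cycle with three devices.* When the asymmetry is large, a cycle can be checked by hand. Take $T=3$, flat $d$, no preferences, $\eta=1$ and $\Pi_t=D_t+D_{t+1}$, with indices modulo 3. Then $z^\top Jz=\|z\|^2/2$ on $H$. Three devices of unit power each need one slot, in $\{2,3\}$, $\{1,2\}$ and $\{1,3\}$ respectively. If they start in slots 3, 1 and 1, the flexible demand follows

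$$(2,0,1)\to(2,1,0)\to(1,2,0)\to(0,2,1)\to(0,1,2)\to(1,0,2)\to(2,0,1).$$

During each move the price gap falls from 2 to 1, so the device moves all its power. The next two examples have arbitrarily small asymmetry and require Theorem 2.

*Ramping charges.* Let $T\ge3$ and
$$\Pi_t=\pi(D_t)+\beta(D_t-D_{t-1}),$$
where $\pi'$ is continuous and positive, $\beta>0$ and $D_0$ is a given constant. Assumption 1 holds. For $v=e_1-e_2$ and $v'=e_2-e_3$ one finds $v^\top Jv'-v'^\top Jv=2\beta$. The market is therefore not universally stable for any $\beta>0$. It becomes so if the charge is replaced by the gradient of $\frac\beta2\sum_t(D_t-D_{t-1})^2$.

*Loss factors.* With the same $T$ and $\pi$, let some customers pay $\pi(D_t)$ and others $m_t\pi(D_t)$, where $m_t>0$. Each tariff alone is universally stable. By Corollary 1, the two together are universally stable only if $m_t$ does not depend on $t$.

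## VI. Conclusions

For smooth monotone tariffs, at least three slots and arbitrary additive preferences, round-robin price response converges for all populations exactly when the prices derive from a common potential. The equilibria then minimize a global convex index. In any other such market, and for any fixed damping, some population of arbitrarily small devices oscillates forever. For slot-wise tariffs, independent random polling of best responses gives convergence up to a vanishing error without a potential. The behaviour of a cyclic order drawn at random remains open.

## Appendix I
## Proof of Proposition 1

Differentiating (4) along $z'\in H$ gives $z^\top J^cz'=w_c\,\partial_{z'}\partial_zV$, which proves reciprocity.

Conversely, identify a slice with an open convex subset of $H$, and let $q_c$ be the orthogonal projection of $\Pi^c$ onto $H$. Fix $c_0\in\mathscr C$. The derivative of $q_{c_0}$ is symmetric and positive definite. Hence $q_{c_0}=\nabla V$ for a strictly convex $V$, and $q_{c_0}$ is a diffeomorphism onto a connected open set.

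By reciprocity, $f=q_c\circ q_{c_0}^{-1}$ has derivative $\omega(x)I$ with $\omega>0$. On a small coordinate box, $f_1$ depends only on $x_1$ and $f_2$ only on $x_2$; both coordinates exist because $\dim H\ge2$. Thus $\omega=f_1'(x_1)=f_2'(x_2)$ is locally constant, and by connectedness it equals a constant $w_c$. It follows that $q_c=w_c\nabla V+b_c$.

## Appendix II
## Proof of Theorem 1

Statement 2) implies 1). If 3) fails, Proposition 1 and Theorem 2 provide a nonconstant periodic solution for each $\eta$. This solution returns infinitely often to a schedule at which some $\gamma$ is positive. That schedule has positive distance from the compact set of equilibria, so 1) fails. It remains to assume 3) and prove the other claims.

**Optimality:** By (4), the derivative of $W$ with respect to $u_j$ along $z\in H$ is $z^\top p_j(u)/w_{c_j}$. Assumption 1 makes $V$ strictly convex. Definition 1 is therefore the optimality condition for the convex functional $W$, and all minimizers have the same demand.

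**Convergence:** By compactness there are $0<\mu\le L$ such that $\mu\le v^\top J^{c_j}(D)v\le L$ for all devices, edges $v$ and feasible demands. The gap in (5) thus has slope in $[-L,-\mu]$. Since $g(\Delta)\ge0$, we have $g(x)\ge\mu(\Delta-x)$ on $[0,\Delta]$. A swap reduces $W$ by

$$\frac1{w_{c_j}}\int_0^{\eta\Delta}g(x)\,dx\ \ge\ \frac{\mu\eta\Delta^2}{2w_{c_j}}.\tag{9}$$

As $W$ is bounded on $\mathscr U$, the swapped amounts tend to zero. Moreover,
$$\Delta\ge\min\big(P_j-u_{j,t^+},\ u_{j,t^-},\ g(0)/L\big).$$
If $B$ bounds these three quantities on $\mathscr U$, the selected pair has $\gamma\le LB^2\Delta$. So the largest value of $\gamma$ of the polled device tends to zero.

Each device is polled once every $N$ steps, the increments of $u$ vanish, and $\gamma$ is uniformly continuous. Hence every limit point has $\gamma\le0$ for all devices and pairs, and is an equilibrium. Compactness of $\mathscr U$ gives 2).

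## Appendix III
## Proof of Theorem 2

We first build an exact periodic solution for the prices linearized at $D^\circ$. All its defining inequalities are strict, which allows us to return to the actual prices by scaling.

**Choice of three device types:** Given three slots, let $H_0$ be the plane of vectors of $H$ supported on them. A *type* consists of a tariff $c$ and an edge $v\in H_0$. To it we associate

$$\kappa=v^\top J^c(D^\circ)v>0,\qquad a=\kappa^{-1}v^\top J^c(D^\circ),\qquad Qz=(az)\,v.\tag{10}$$

Since $av=1$, the map $Q$ is a rank-one projection of $H_0$. For two types,
$$1-\operatorname{tr}QQ'=(av)(a'v')-(av')(a'v).$$
This is the product of the determinants of $(a,a')$ and $(v,v')$ on $H_0$. It vanishes exactly when $Q$ and $Q'$ have the same kernel or the same range.

For three types, define

$$\alpha_1=1-\operatorname{tr}Q_2Q_3,\qquad\alpha_2=1-\operatorname{tr}Q_1Q_3,\qquad\alpha_3=1-\operatorname{tr}Q_1Q_2,$$

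$$\Gamma=\operatorname{tr}Q_1Q_3Q_2-\operatorname{tr}Q_1Q_2Q_3.$$

The equation $\Gamma=0$ is analogous to Kolmogorov's cycle criterion for reversibility [18]. We claim that the slots and types can be chosen so that

$$\alpha_1\ne0,\qquad\alpha_2\ne0,\qquad\Gamma\ne0.\tag{11}$$

*Case 1: some $J=J^c(D^\circ)$ is not symmetric on $H$.* Symmetry then fails for two vectors of the basis $\{e_t-e_1\}$, hence on some plane $H_0$. Orient the three edges of $H_0$ so that $v_1+v_2+v_3=0$, and use tariff $c$ for all three types. The matrix $G_{lm}=v_l^\top Jv_m$ has zero row and column sums, and substitution gives

$$G_{12}G_{23}G_{31}-G_{13}G_{32}G_{21}=(G_{12}-G_{21})(G_{11}G_{22}-G_{12}G_{21}).$$

The left-hand side equals $-\Gamma\,G_{11}G_{22}G_{33}$. By Assumption 1 the principal $2\times2$ minors of $G$ are positive. So every $\alpha_l$ is positive, and $G_{12}\ne G_{21}$ gives $\Gamma\ne0$.

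*Case 2: all forms are symmetric, but two of them, $J$ and $J'$, are not proportional.* A symmetric form on $H$ is determined by its quadratic values on the edges. Hence $v^\top J'v/v^\top Jv$ differs on two edges, which can be taken to share a slot. Let $H_0$ be their span, with inner product $J$.

The three projections of the first tariff are orthogonal projections onto distinct lines. At most two of these lines are perpendicular to each other, so at least two of the three pairs of projections do not commute.

Some projection of the second tariff is not self-adjoint. Otherwise the operator representing $J'$ on $H_0$ would have the three edges as eigenvectors and would be scalar. Call this projection $Q_2$.

At most one projection of the first tariff shares its range with $Q_2$, and at most one shares its kernel. So some noncommuting pair $Q_1,Q_3$ of the first tariff has a member, labelled $Q_3$, that shares neither. This gives $\alpha_1\ne0$. Also $\alpha_2\ne0$, because $Q_1$ and $Q_3$ are distinct orthogonal projections. Finally,
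$$\Gamma=\operatorname{tr}\big((Q_1Q_3-Q_3Q_1)Q_2\big)\ne0,$$
because the commutator is a nonzero skew-adjoint map of the plane and $Q_2$ has a nonzero skew-adjoint part. This proves (11).

**Periodic solutions:** A device of type $(c,v)$, with $v=e_s-e_t$, is given $\mathscr A_j=\{s,t\}$ and $E_j=P_j\Delta t$. Its schedules are
$$u_j=P_j(e_s-yv),\qquad y\in[0,1].$$
In the linearized market, write $z=D-D^\circ$. The price gap between $s$ and $t$ is $\kappa(az-\theta_j)$, where the threshold $\theta_j$ can be set freely through $r_j$.

Fix $n\ge3$ and index the rounds by $k\in\mathbb Z_n$. Assign to device $j$ a pattern $\chi_j\in\{0,1\}^n$. Suppose that, when the device is polled in round $k$, the following holds:

(C) *For every value of its own fraction $y\in[0,1]$, its price gap is positive if $\chi_j^k=1$ and negative if $\chi_j^k=0$.*

Then (5) is limited only by the bounds on the schedule, and the update is

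$$y^k=(1-\eta)y^{k-1}+\eta\chi_j^k.\tag{12}$$

For any input $\chi\in\mathbb C^n$, the recursion (12) has a unique $n$-periodic solution. Define the linear operator $K$ by $(K\chi)^k=y^k-y^{k-1}$. It is real and annihilates constants. For a binary input, $y^k\in[0,1]$ and so $|(K\chi)^k|\le1$.

Let $z_j^k\in H_0$ be the value of $z$ just before device $j$ is polled in round $k$. A periodic solution is obtained from sequences that satisfy (C) and

$$z_{j+1}^k=z_j^k-P_j(K\chi_j)^k\,v_j,\qquad z_{N+1}^k=z_1^{k+1},\tag{13}$$

where $v_j$ is the edge of device $j$. Indeed, choose $d$ so that the demand equals $D^\circ+z_1^0$ at the start of round 0. By (13), it then equals $D^\circ+z_j^k$ at every poll.

**Blocks of devices:** Take any incoming sequence $(z^k)$ in $H_0$, any type and any $0<\delta\le1/(2n)$. We construct consecutive devices of that type which satisfy (C) and whose combined effect is

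$$z^k\ \mapsto\ z^k-\delta\,\big(K(az)\big)^k\,v.\tag{14}$$

Let $x_0<\dots<x_m$ be the distinct values of $az^k$, and let $\ell_h=x_h-x_{h-1}$. For $h=1,\dots,m$, introduce a device with

$$P_h=\delta\ell_h,\qquad\theta_h=\tfrac12(x_{h-1}+x_h),\qquad\chi_h^k=\mathbb 1\{az^k>\theta_h\}.$$

Then $\sum_hP_h\chi_h^k=\delta(az^k-x_0)$, which gives (14).

List these devices *in nondecreasing order of $\ell_h$*. Consider device $h$ in round $k$. The earlier devices of the block, together with any change of its own schedule, displace $az$ from $az^k$ by at most $(n-1)\delta\ell_h<\ell_h/2$. Since $|az^k-\theta_h|\ge\ell_h/2$, condition (C) holds.

**Action on a sinusoid:** Let $\lambda=e^{2\pi i/n}$ and $z^k=\operatorname{Re}(\lambda^kZ)$, with $Z$ in the complexification of $H_0$. By (12), $K$ multiplies the sequence $(\lambda^k)$ by $\sigma=\eta(\lambda-1)/(\lambda-1+\eta)$. Equivalently,

$$\frac1\sigma=\frac1\eta-\frac12-\frac i2\cot\frac\pi n.\tag{15}$$

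A block therefore replaces $Z$ by $(I-\delta\sigma Q)Z$. A run of blocks of type $l$ replaces $Z$ by $R_l(\zeta)Z$, where

$$R_l(\zeta)=I+(\zeta-1)Q_l$$

and $\zeta$ is the product of the factors $1-\delta\sigma$. Call such values of $\zeta$ *attainable*.

The derivative of $-\log(1-\delta\sigma)$ with respect to $\delta$ is $(1/\sigma-\delta)^{-1}$. By (15), for $0\le\delta\le1/(2n)$ its real and imaginary parts are positive, with ratio

$$\Big(\frac2\eta-1-2\delta\Big)\tan\frac\pi n\ \le\ \epsilon_n:=\frac2\eta\tan\frac\pi n.$$

Use any number of blocks with $\delta=1/(2n)$, followed by one with a smaller $\delta$. This shows that every point of a spiral

$$s_n(\varphi)=\exp\big(-m_n(\varphi)-i\varphi\big),\qquad\varphi\ge0,\tag{16}$$

is attainable. Here $m_n$ is an increasing homeomorphism of $[0,\infty)$ with Lipschitz constant at most $\epsilon_n$, and $\epsilon_n\to0$.

**Closing the orbit:** Three runs, one of each type, act through
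$$\mathcal M=R_1(\zeta_1)R_2(\zeta_2)R_3(\zeta_3).$$
The second condition in (13) holds if $\mathcal MZ=\lambda Z$. We therefore seek attainable $\zeta_1,\zeta_2,\zeta_3$ such that

$$\det(\lambda I-\mathcal M)=0.\tag{17}$$

Consider first the limit $\lambda=1$. Put $\omega_l=\zeta_l-1$. Expanding $1-\operatorname{tr}\mathcal M+\det\mathcal M$, with $\det\mathcal M=\zeta_1\zeta_2\zeta_3$, gives

$$\det(I-\mathcal M)=\alpha_1\omega_2\omega_3+\alpha_2\omega_1\omega_3+\alpha_3\omega_1\omega_2+(1-\operatorname{tr}Q_1Q_2Q_3)\,\omega_1\omega_2\omega_3.$$

For $2\times2$ matrices of trace one, the polarized Cayley–Hamilton identity reads

$$\operatorname{tr}Q_1Q_2Q_3+\operatorname{tr}Q_1Q_3Q_2=\sum_{l<m}\operatorname{tr}Q_lQ_m-1.$$

Hence $2(1-\operatorname{tr}Q_1Q_2Q_3)=\Gamma+\sum_l\alpha_l$, and

$$2\det(I-\mathcal M)=\omega_1\omega_2\omega_3\Big(\Gamma-\sum_{l=1}^3\alpha_l\frac{1+\zeta_l}{1-\zeta_l}\Big).\tag{18}$$

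Reversing the order of the three runs changes the sign of $\Gamma$ in (18) and nothing else. By (11), we may thus assume $\Gamma/\alpha_1>0$.

Set $\zeta_3=-1$ and $\zeta_2=e^{-i\varphi}$, with $\varphi\in[\pi/3,\pi/2]$. The right-hand side of (18) becomes

$$\alpha_1\omega_2\omega_3\big[(X+1)\zeta_1-(X-1)\big],\qquad X=\frac\Gamma{\alpha_1}+i\,\frac{\alpha_2}{\alpha_1}\cot\frac\varphi2.$$

The coefficient of $\zeta_1$ is nonzero, and the root is $\xi(\varphi)=(X-1)/(X+1)$. Since $\operatorname{Re}X>0$ and $\alpha_2\ne0$, this root has three properties:

- It lies in the open unit disc.
- Its imaginary part never vanishes.
- Its modulus, given by $|\xi|^2=1-4\operatorname{Re}X/|X+1|^2$, differs at the two endpoints.

Now return to (17), with the attainable values $\zeta_2=s_n(\varphi)$ and $\zeta_3=s_n(\pi)$. The equation is affine in $\zeta_1$. As $n\to\infty$, its coefficients converge uniformly in $\varphi$ to those of the limit equation. For large $n$, its root $\xi_n(\varphi)$ is therefore continuous and uniformly close to $\xi(\varphi)$. We can write

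$$\xi_n(\varphi)=\exp\big(-\rho_n(\varphi)-i\psi_n(\varphi)\big),$$

where $\rho_n>0$ and $\psi_n$ are continuous and $\psi_n$ stays in an interval of length $\pi$. Moreover $|\rho_n(\pi/2)-\rho_n(\pi/3)|\ge\rho_*$ for some $\rho_*>0$ independent of $n$.

Between the two endpoints, the continuous function $m_n^{-1}(\rho_n(\varphi))-\psi_n(\varphi)$ changes by at least $\rho_*/\epsilon_n-\pi$. For large $n$ this exceeds $2\pi$, so the function equals a multiple of $2\pi$ at some $\varphi$. At that point
$$\xi_n=s_n\big(m_n^{-1}(\rho_n)\big)$$
is attainable, and (17) holds with $\zeta_1=\xi_n$.

Take an eigenvector $Z\ne0$, set $z_1^k=\operatorname{Re}(\lambda^kZ)$, and construct the blocks one after another. This gives a finite list of devices satisfying (C) and (13). The vectors $z_1^k$ sum to zero and, since $\lambda$ is not real, they do not all vanish. So the demand is not constant.

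**Return to the actual prices:** Multiply all powers, energies and vectors $z_j^k$ by $\varepsilon>0$, and choose $d$ accordingly. This preserves (13). For a device with edge $v=e_s-e_t$ and tariff $c$, choose

$$r_{j,s}-r_{j,t}=-v^\top\Pi^c(D^\circ)-\varepsilon\kappa\theta_j.$$

Its actual price gap at $D^\circ+\varepsilon z$ is $\varepsilon\kappa(az-\theta_j)+o(\varepsilon)$, uniformly for bounded $z$. Condition (C) consists of strict inequalities on finitely many compact segments, so it holds for the actual prices when $\varepsilon$ is small. All feasible demands are within $O(\varepsilon)$ of $D^\circ$.

**Additional properties:** Condition (C) holds with a positive margin, and (12) does not involve the values of the prices. This proves 2).

While (C) holds, the deviation of each fraction $y$ from its periodic value is multiplied by $1-\eta$ at every poll. Small initial deviations therefore stay small, (C) persists by induction, and the deviations tend to zero. This proves 1).

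If a device is split into $M$ consecutive copies, every demand that a copy can produce during its turn lies on the segment covered by (C) for the original device. Each copy thus follows (12). This proves 3).

## Appendix IV
## Proof of Theorem 3

Let $u^*$ be an equilibrium with demand $D^*$, and write $z(S)=\sum_{t\in S}z_t$. Let $\hat u_j(k)$ be the response of device $j$ to $D(k)$, and let $Y(k)=d+\sum_j\hat u_j(k)$.

**Comparison property:** Suppose that, relative to equilibrium, the prices of device $j$ have risen strictly more in every slot of $S$ than in every other slot. Then $\hat u_j(S)\le u_j^*(S)$.

Otherwise there are $s\in S$ and $t\notin S$ with $\hat u_{j,s}>u^*_{j,s}$ and $\hat u_{j,t}<u^*_{j,t}$. Optimality of $\hat u_j$ gives $p_{j,s}\le p_{j,t}$ at the current prices. Optimality of $u_j^*$ gives the reverse inequality at equilibrium. Together these contradict the hypothesis.

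**Removal of the noise:** We have
$$D(k+1)=D(k)+\frac{Y(k)-D(k)}N+\nu(k+1),$$
where $\nu$ is a martingale difference sequence in $H$. Conditionally on the past, each coordinate of $\nu(k+1)$ lies in an interval of length $2P$. Define

$$\Xi(0)=0,\qquad\Xi(k+1)=\big(1-\tfrac1N\big)\Xi(k)+\nu(k+1),\qquad Z(k)=D(k)-D^*-\Xi(k).$$

Then

$$Z(k+1)=\big(1-\tfrac1N\big)Z(k)+\frac{Y(k)-D^*}N.\tag{19}$$

The squared weights of the terms of $\Xi(k)$ sum to at most $N$. Hence $\mathbb E\|\Xi(k)\|_1\le TP\sqrt N$. Put $\delta=P+P\sqrt{2N\ln N}$. Since $\|D(k+1)-D(k)\|_\infty\le P$, the Azuma–Hoeffding inequality shows that

$$\|D(k)-D^*-Z(k+1)\|_\infty\le\delta\tag{20}$$

fails with probability at most $2T/N$.

**Lyapunov function:** Let $\vartheta_T=0$ and $\vartheta_l=(L/\mu)(\vartheta_{l+1}+\delta)+2\delta$ for $l<T$. For $z\in H$, define

$$F(z)=\max_{S\subseteq\mathscr T}\Big[z(S)-\sum_{l\le|S|}\vartheta_l\Big].$$

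It satisfies

$$\tfrac12\|z\|_1-\sum_l\vartheta_l\ \le\ F(z)\ \le\ \tfrac12\|z\|_1.\tag{21}$$

Let $S$ attain the maximum for $Z(k+1)$. If $l=|S|$ lies strictly between $0$ and $T$, the entries of $Z(k+1)$ are at least $\vartheta_l$ on $S$ and at most $\vartheta_{l+1}$ elsewhere. Under (20), every price on $S$ has then risen by at least $\mu(\vartheta_l-\delta)$. Every other price has risen by at most $L(\vartheta_{l+1}+\delta)$, which is strictly less. The comparison property gives $(Y(k)-D^*)(S)\le0$. This inequality is trivial for $S=\varnothing$ and $S=\mathscr T$.

When (20) fails, we still have $(Y(k)-D^*)(S)\le NTP$. Since all $\vartheta_l$ are nonnegative, (19) yields

$$\mathbb EF(Z(k+1))\le\big(1-\tfrac1N\big)\mathbb EF(Z(k))+\frac{2T^2P}N.$$

Iterating and using (21),

$$\mathbb E\|D(k)-D^*\|_1\le e^{-k/N}\|D(0)-D^*\|_1+4T^2P+2\sum_l\vartheta_l+TP\sqrt N.$$

Each $\vartheta_l$ equals $\delta$ times a constant depending only on $T$ and $L/\mu$, so (8) follows.
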